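# Belief-Averaging and the Unavoidable Paradoxes of Group Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix two acts and record which one each subgroup of a society prefers, when agents and groups maximize subjective expected utility. With infinitely many outcomes, the patterns that arise under belief-averaging and relative utilitarianism (BARU) are exactly the sign patterns of quadratic forms in a group's membership vector. All of them arise under every anonymous and neutral social welfare function that satisfies the strong Pareto principle for sure outcomes. BARU does avoid the *parity paradox*: three groups favor one act, any two together favor the other, and all three together favor the first again, with ties allowed but not throughout. With an unbounded population and at least five outcomes, an anonymous and unanimous social welfare function avoids this paradox if and only if it aggregates beliefs and utilities linearly, with positive weights that depend only on each agent's own preferences. Adding independence of redundant acts singles out BARU for groups whose members have best and worst outcomes. Neither characterization assumes continuity.

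---

Mongin (1995) showed that a group of subjective expected utility maximizers with diverse beliefs and tastes cannot both be such a maximizer and obey the Pareto principle, short of copying one of its members. Brandl (2021) keeps the first requirement and relaxes the second. He characterizes *belief-averaging and relative utilitarianism* (BARU), under which a group adopts the mean of its members' beliefs and the sum of their normalized utility functions. Under BARU, two agents may each prefer an act $f$ to an act $g$ while the pair prefers $g$.

Once such a reversal is admitted, what else has been admitted with it? In Brandl's model, agents can drop out by becoming completely indifferent, so a rule delivers a verdict on $f$ and $g$ for every subgroup. Call this list of verdicts a *pattern*. Following Saari (1989), call the set of all patterns that a rule can produce its *dictionary*. The dictionary records Pareto violations, agents who gain by staying away, and committees that are overruled by their own merger. We ask what the dictionary of BARU is, whether another rule has a smaller one, and which rules do equally well.

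For infinitely many outcomes, the answers are as follows. First, BARU produces a pattern if and only if there are numbers $m_{ij}$ such that the verdict of each group $S$ is the sign of $\sum_{i,j\in S}m_{ij}$. We call such patterns *quadratic*.

Second, every quadratic pattern is produced by every anonymous and neutral rule that satisfies the strong Pareto principle for sure outcomes. Within this class, then, no paradox in the dictionary of BARU can be removed by changing the rule.

Third, suppose the population is unbounded. An anonymous and unanimous rule has the same dictionary as BARU if and only if it takes a weighted mean of beliefs and a weighted sum of utilities, with positive weights determined by each agent's own preferences. This is the main result. Its proof excludes only one kind of pattern, which involves three groups. Table 1 compares it with the known theory for decisions under risk.

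| | Common belief | Heterogeneous beliefs |
|---|---|---|
| Patterns of BARU | signs of $\sum_{i\in S}m_i$ | signs of $\sum_{i,j\in S}m_{ij}$ |
| Condition yielding fixed weights | extended Pareto, for two groups | no parity paradox, for three groups |
| Source | Dhillon (1998); Hamze Bajgiran and Owhadi (2021) | Theorem 1 |

*Table 1. Consistency across groups under risk and under uncertainty.*

**Discussion of the main axiom.** The extended Pareto condition says that if two disjoint groups prefer $f$, so does their union. With heterogeneous beliefs this is too much to ask, because a merger evaluates the tastes of each group with the beliefs of the other. That effect involves two groups at a time. Suppose three groups each prefer $f$, but every merger of two of them prefers $g$. Each pairwise interaction has then been strong enough to overturn the separate verdicts. Our axiom says that bringing all three interactions together must not restore $f$. Familiar rules violate it, even when tastes agree.

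**Example 1.** Three agents have the same utility function. The states are partitioned into seven events $E_T$, one for each nonempty $T\subseteq\{1,2,3\}$. Agent $i$ assigns probability $0.5$ to $E_{\{i\}}$, $0.2$ to each of the two events $E_{\{i,j\}}$, and $0.1$ to $E_{\{1,2,3\}}$. Beliefs are uniform within each event. Let $f$ be a bet that $|T|$ is odd, and let $g$ be a bet with the same stakes that it is even.

Suppose groups pool beliefs by taking the normalized geometric mean. The probability that $f$ wins is then $3/5$ for each agent, $1/3$ for each pair, and $1$ for all three. The verdict goes from $f$ to $g$ and back to $f$.

The axiom refers only to verdicts on two acts, and never to the beliefs or utilities behind them. Together with anonymity and unanimity, it nevertheless forces beliefs and utilities to be aggregated linearly.

Sections 1 and 2 give the model and the axioms, and Section 3 states the results. Section 4 examines the role of the assumptions, Section 5 reviews earlier work, and Section 6 discusses limitations. The appendix contains the proofs.

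## 1. Preferences, Groups, and Patterns

The set of **states** is $\Omega=[0,1)$ with its Borel sigma-algebra $\mathcal E$. The set of **outcomes** $O$ has at least two elements and carries a sigma-algebra containing the singletons. An **act** is a measurable map $\Omega\to O$. A **belief** is a non-atomic, countably additive probability measure on $\Omega$. A **utility function** is a bounded measurable function on $O$.

Let $\mathcal R$ be the set of subjective expected utility preferences over acts other than complete indifference. Each $t\in\mathcal R$ has a unique representation $(\pi_t,u_t)$ with $\inf u_t=0$ and $\sup u_t=1$. We call $t$ a **type**.

The potential agents are $1,2,\dots$. A **group** is a nonempty finite set of agents together with a type $t_i=(\pi_i,u_i)$ for each member $i$. Subgroups inherit types, and $AB$ denotes the union of disjoint groups $A$ and $B$. A **social welfare function** (SWF) $\Phi$ assigns to every group either an element of $\mathcal R$ or complete indifference. This is Brandl's model with an unbounded population, in which absence takes the place of complete indifference.

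A group is **independent** if its members' beliefs are linearly independent and their utility functions are linearly independent modulo constants. Independent groups of size $n$ exist whenever $n<|O|$.

An SWF is **type-weighted** if there are $\nu,\omega:\mathcal R\to\mathbb R_{++}$ such that, for every group $S$, the preference $\Phi(S)$ is represented by
$$
\frac{\sum_{i\in S}\nu(t_i)\pi_i}{\sum_{i\in S}\nu(t_i)}
\qquad\text{and}\qquad
\sum_{i\in S}\omega(t_i)u_i .
$$
BARU is the case $\nu=\omega=1$.

A **pattern** on $n$ agents is a map $\sigma$ from the nonempty subsets of $\{1,\dots,n\}$ to $\{+,0,-\}$. It is **tie-free** if it omits $0$. It is **quadratic** if, for some real matrix $(m_{ij})$,
$$
\sigma(S)=\operatorname{sign}M(S)\quad\text{for all }S,\qquad\text{where } M(S)=\sum_{i,j\in S}m_{ij}.
$$
The SWF $\Phi$ **exhibits** $\sigma$ if there are types for agents $1,\dots,n$ and acts $f,g$ such that $\Phi(S)$ ranks $f$ above, level with, or below $g$ according as $\sigma(S)$ is $+$, $0$, or $-$. The **dictionary** of $\Phi$ consists of all patterns it exhibits, for all $n$.

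## 2. Axioms for Group Preferences

Disjoint groups $A,B,C$ and acts $f,g$ form a **parity paradox** if

- each of $A$, $B$, $C$, and $ABC$ weakly prefers $f$ to $g$,
- each of $AB$, $AC$, and $BC$ weakly prefers $g$ to $f$, and
- at least one of these seven preferences is strict.

The paradox is **strict** if all seven preferences are. The main theorem uses three axioms.

**No parity paradox.** No groups and acts form a parity paradox.

**Anonymity.** $\Phi(S)$ depends only on how many members of $S$ have each type.

**Unanimity.** If all members of $S$ have the same type $t$, then $\Phi(S)=t$.

Unanimity says nothing about a group whose members differ in any respect. The next three conditions are used to show that patterns are unavoidable.

**Neutrality.** Relabeling states and outcomes by bimeasurable bijections in all members' preferences relabels them in the same way in the group's preference.

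**Outcome Pareto.** If all members weakly prefer one constant act to another, and some member does so strictly, then the group does so strictly.

**Smoothness.** Let the members' beliefs and normalized utility functions depend affinely on a parameter $\theta$ near $0\in\mathbb R^k$. Suppose that they have a fixed common best outcome and a fixed common worst outcome, and that all types coincide at $\theta=0$. Then the group is not completely indifferent near $0$, and its probability of each event and its normalized utility of each outcome are differentiable at $0$.

The last axiom is Brandl's. For a sigma-algebra $\mathcal E'\subseteq\mathcal E$ and $O'\subseteq O$, let $\mathcal A(\mathcal E',O')$ be the set of $\mathcal E'$-measurable acts with values in $O'$. This set is **co-redundant** for a group if every member's belief is non-atomic on $\mathcal E'$ and, for each act, the set contains an act that all members regard as indifferent to it.

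**Independence of redundant acts.** Suppose two groups consist of the same agents, $\mathcal A(\mathcal E',O')$ is co-redundant for both, and each agent ranks this set in the same way in both. Then the two groups rank it in the same way.

BARU satisfies all seven conditions. The first follows from Proposition 1 and (1) below. The last is verified by Brandl (2021, proof of Proposition 2), and the others are immediate.

## 3. Characterization of the Unavoidable Patterns

Under BARU, the verdict of $S$ is the sign of
$$
\sum_{i,j\in S}\int (u_j\circ f-u_j\circ g)\,d\pi_i .
$$
The $(i,j)$ term is the gain of agent $j$ as assessed by agent $i$. For an independent group, Lyapunov's theorem lets us choose all these terms freely, up to a common positive factor.

**Proposition 1.** *Every pattern of a type-weighted SWF is quadratic. If $n<|O|$, then every type-weighted SWF exhibits every quadratic pattern on $n$ agents.*

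Counting the occurrences of each $m_{ij}$ gives
$$
M(A)+M(B)+M(C)+M(ABC)=M(AB)+M(AC)+M(BC). \tag{1}
$$
Hence a quadratic pattern contains no parity paradox.

Other rules must produce these patterns for either of two reasons. There is an independent group so symmetric that anonymity, neutrality, and outcome Pareto force BARU on all its subgroups. Alternatively, a smooth, anonymous, and unanimous rule agrees with BARU to first order near a consensus, and this suffices for patterns without ties.

**Proposition 2.** *Let $\Phi$ be anonymous.*

*(a) If $\Phi$ satisfies neutrality and outcome Pareto, and $n<|O|$, then it exhibits every quadratic pattern on $n$ agents.*

*(b) If $\Phi$ satisfies unanimity and smoothness, and $n+2\le|O|$, then it exhibits every tie-free quadratic pattern on $n$ agents. The agents' beliefs and utility functions can be taken arbitrarily close to a common type.*

We turn to the converse. Consider first a rule that is already known to be linear, as in Gilboa, Samet, and Schmeidler (2004), but whose weights may vary with the subgroup. Any such variation removes all restrictions on the verdicts of some three groups and their unions.

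**Proposition 3.** *Let $N$ be an independent group with at least four members. Suppose that, for every subgroup $S$, the preference $\Phi(S)$ is represented by combinations of the members' beliefs and of their utility functions with strictly positive weights. Then exactly one of the following holds.*

*(i) For any two agents, the ratio of their belief weights and the ratio of their utility weights are constant across the subgroups containing both.*

*(ii) There are three disjoint subgroups such that each of the $3^7$ assignments of verdicts to them and their unions is produced by some pair of acts. In particular, there is a strict parity paradox.*

The main theorem assumes neither linearity nor independence. We represent a preference by the rank-one tensor $\pi\otimes u$. By duality, no parity paradox means that the tensors of the seven groups satisfy a version of (1) with unknown positive coefficients. Applied to copies of two types, this relation and the rank restriction force linear aggregation for independent pairs. The argument for Proposition 3 then gives weights that depend only on types. An induction, which adds agents in general position and later removes them, extends the formula to all groups. Positivity of the weights comes last.

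**Theorem 1.** *Let $|O|\ge5$ and let $\Phi$ satisfy anonymity and unanimity. The following are equivalent.*

*(i) $\Phi$ satisfies no parity paradox.*

*(ii) Every pattern exhibited by $\Phi$ is quadratic.*

*(iii) $\Phi$ is type-weighted.*

*The functions $\nu$ and $\omega$ in (iii) are each unique up to a positive factor.*

Propositions 1 and 2(a) and Theorem 1 together answer the questions of the introduction.

**Corollary 1.** *Let $O$ be infinite and let $\Phi$ satisfy anonymity, neutrality, and outcome Pareto. Then its dictionary contains that of BARU. If $\Phi$ is also unanimous, the two dictionaries are equal if and only if $\Phi$ is type-weighted, and otherwise $\Phi$ has a parity paradox.*

As in Brandl's characterization, independence of redundant acts removes the remaining freedom in the weights.

**Theorem 2.** *Let $|O|\ge5$ and let $\Phi$ satisfy anonymity, unanimity, no parity paradox, and independence of redundant acts. Then $\Phi$ agrees with BARU on every group in which each member has a best and a worst outcome. If $O$ is finite, BARU is therefore the only SWF satisfying these four axioms.*

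**Remark 1 (What is unavoidable).** Any assignment of verdicts to individuals and pairs extends to a quadratic pattern: choose the diagonal entries first and then the others. Taking $M(S)=|S|\,(k+\tfrac12-|S|)$ shows that all groups of at most $k$ agents may prefer $f$ while all larger groups prefer $g$. A second reversal of this kind is avoidable. Indeed, if a quadratic pattern depends only on $|S|$, averaging over permutations of the agents shows that it is the sign of an affine function of $|S|$.

**Remark 2 (Size of the dictionary).** Let $T(n,2)$ be the number of Boolean threshold functions of degree two in $n$ variables. The number of tie-free quadratic patterns on $n$ agents lies between $T(n-1,2)$ and $T(n,2)$. For the lower bound, consider the groups containing agent $n$. Baldi and Vershynin (2019) prove that $\log_2T(n,2)=(\frac12+o(1))n^3$. For infinite $O$, BARU thus exhibits $2^{(1/2+o(1))n^3}$ of the $2^{2^n-1}$ tie-free patterns. Geometric pooling exhibits all of them (Function 1 below).

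**Remark 3 (Restricted monotonicity).** Brandl (2021, Proposition 1) obtains weights that depend on an agent's own preferences from restricted monotonicity, faithfulness, no belief imposition, and continuity. His result covers profiles with non-degenerate utilities, and two of these axioms refer to representing beliefs. Theorem 1 covers all groups, needs no continuity, and uses axioms stated in terms of preferences alone. In exchange, it assumes anonymity, an unbounded population, and five outcomes rather than four.

## 4. Independence of the Axioms

Assume $|O|\ge5$ throughout this section.

**Function 1 (Geometric pooling).** Sum the utility functions. Take the normalized geometric mean of the members' densities, or the average belief if that mean vanishes almost everywhere.

This SWF satisfies anonymity, unanimity, neutrality, and outcome Pareto, and it exhibits every pattern. To see this, give all agents the same utility function. Give agent $i$ a density proportional to $\xi\mapsto e^{c_i\xi}$, where the $c_i$ are linearly independent over $\mathbb Q$. Different subgroups have exponential densities with different exponents, so their beliefs are linearly independent. Lemma 1 in the appendix then produces any list of verdicts.

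**Function 2 (Each type counted once).** Delete repeated types and apply BARU. This is a variant of Brandl's Function 5.

It is anonymous and unanimous. It satisfies independence of redundant acts, because two members who agree on a co-redundant set have the same type. It is not type-weighted, so it has a parity paradox.

**Function 3 (A privileged agent).** As in Brandl's Function 6, use BARU but count agent 1 twice.

This SWF satisfies unanimity and independence of redundant acts. Its patterns are quadratic by the proof of Proposition 1. It is not anonymous.

**Function 4 (Reversal).** Reverse the preference given by BARU.

This SWF satisfies the axioms of Theorem 2 except unanimity.

**Function 5 (A favored outcome).** Fix $x_0\in O$ and use the weights $\nu=1$ and $\omega(t)=1+u_t(x_0)$.

This SWF satisfies the axioms of Theorem 2 except independence of redundant acts.

**Function 6 (Priority among types).** Fix a linear order on $\mathcal R$ and let a group adopt the highest type among its members.

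This SWF is anonymous and unanimous. A merger always has the preference of one of its parts, so it never overrules both.

Functions 2–5 show that each axiom of Theorem 2 is needed. Functions 2–4 do the same for the three axioms characterizing type-weighted SWFs. Function 6 shows that Proposition 2 needs more than anonymity and unanimity. It also shows that excluding only strict parity paradoxes would not suffice in Theorem 1.

## 5. Related Literature on Consistency Across Groups

The comparison of rules by their dictionaries is due to Saari (1989, 1990). He studies rankings of subsets of candidates and shows that Borda's rule has the smallest dictionary among positional rules. Corollary 1 is a statement of the same kind, with subsets of agents in place of subsets of candidates, and without restriction to a parametric family of rules.

Consistency for two groups underlies the characterizations of scoring rules by Smith (1973) and Young (1975); see also Pivato (2013). For preferences over lotteries it is the extended Pareto condition, studied by Dhillon (1998) and Baucells and Shapley (2008). Billot, Gilboa, Samet, and Schmeidler (2005) use a counterpart for probabilities. Hamze Bajgiran and Owhadi (2021) unify results of this kind. By duality, the vector representing a merger lies between those representing its parts, and fixed weights follow under a richness condition. We borrow the duality step and the construction of weights from pairwise ratios. Here, however, duality gives a relation among seven tensors, from which linearity still has to be derived.

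The conflict between collective expected utility and the Pareto principle appears in Hylland and Zeckhauser (1979), Seidenfeld, Kadane, and Schervish (1989), and Mongin (1995). Those results show that some paradox must occur. Under the assumptions of Corollary 1, we obtain the complete list of patterns that must occur. Sprumont (2019) instead sums the agents' own normalized expected utilities. His rule has only linear patterns, but the group need not maximize subjective expected utility. Dietrich (2021) keeps subjective expected utility and derives geometric pooling from consistency with Bayesian updating. Function 1 shows the consequence for consistency across groups.

Identity (1) is the usual identity for quadratic set functions (see, for example, Sorkin, 1994). That parity has no threshold representation of low degree goes back to Minsky and Papert (1969). The content of Theorem 1 is the converse: for anonymous and unanimous SWFs, the ordinal consequence of (1) alone determines the form of the rule. The step from Theorem 1 to Theorem 2 follows Brandl's strategy of varying one agent's type against a suitable partner. His independence axiom adapts one of Dhillon and Mertens (1999).

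## 6. Discussion

**Private information.** A parity paradox need not be a mistake when beliefs reflect private evidence. In Example 1, take a common prior with masses proportional to $5$, $2$, and $1$ on the events $E_T$ with $|T|=1,2,3$. If agent $i$ learns that $i\in T$, the geometric pools are the correct posteriors. No parity paradox is therefore best suited to disagreement that persists after information has been shared. Mongin and Pivato (2020) raise a similar concern about the restricted Pareto condition.

**Possibility and frequency.** A dictionary records what can happen. It does not record how often a pattern occurs or how much is at stake. In Proposition 2(b), for instance, the stakes shrink as the agents approach consensus.

**Remaining cases.** The proof of Theorem 1 uses four independent utility functions and repeated additions of agents. We do not know whether the theorem holds with three or four outcomes, or for a fixed finite population. We also do not know whether anonymity can be dropped if the weights may depend on the agents' names. Proposition 3 needs neither anonymity nor additional agents.

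# APPENDIX: Proofs

Let $X$ be the vector space spanned by the beliefs; it has infinite dimension. Let $Y$ be the space of utility functions modulo constants. Its dimension is $|O|-1$, or infinite if $O$ is infinite. Every nonzero element of $Y$ is a positive multiple of a normalized utility function.

Put $V(S)=\pi\otimes u\in X\otimes Y$ if $\Phi(S)$ is the type $(\pi,u)$, and $V(S)=0$ if $\Phi(S)$ is complete indifference. Two acts define a linear functional by
$$
L_{f,g}(\mu\otimes y)=\int(y\circ f-y\circ g)\,d\mu .
$$
The verdict of $S$ is the sign of $L_{f,g}(V(S))$.

We write $\langle\cdots\rangle$ for linear span and use two standard facts about tensors.

- If $\mu_1,\dots,\mu_k$ are linearly independent, the rank of $\sum_i\mu_i\otimes y_i$ is $\dim\langle y_1,\dots,y_k\rangle$. The same holds with the factors exchanged.
- If a tensor of rank $k$ in $X_0\otimes Y_0$ is written as a sum of $k$ products, all their factors lie in $X_0$ and $Y_0$, respectively.

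## A. Implications of Non-Atomicity

We use Lyapunov's theorem in the following form. Given finitely many beliefs, an event $E$, and $\lambda\in[0,1]$, there is an event $F\subseteq E$ with $\mu(F)=\lambda\mu(E)$ for each of these beliefs $\mu$.

**Lemma 1.** *Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be finite-dimensional subspaces. For every linear functional $\ell$ on $X_0\otimes Y_0$, there are acts $f,g$ and $\varepsilon>0$ with $L_{f,g}=\varepsilon\ell$ on $X_0\otimes Y_0$.*

*Proof.* The functionals $\mu\mapsto\mu(E)$ separate the points of $X_0$, so they span its dual. Likewise, the functionals $y\mapsto y(x)-y(x')$ span the dual of $Y_0$. Hence
$$
\ell(\mu\otimes y)=\sum_{k=1}^K c_k\,\mu(E_k)\bigl(y(x_k)-y(x_k')\bigr).
$$
Exchanging $x_k$ and $x_k'$ where necessary, we may assume $c_k\ge0$. Choose $\varepsilon>0$ with $\varepsilon\sum_kc_k\le1$.

In each cell $H$ of the partition generated by the $E_k$, Lyapunov's theorem gives disjoint events $H_1,\dots,H_K$ with $\mu(H_k)=\varepsilon c_k\mu(H)$ for all $\mu\in X_0$. The events $F_k=\bigcup_{H\subseteq E_k}H_k$ are disjoint, and $\mu(F_k)=\varepsilon c_k\mu(E_k)$. Let $f=x_k$ and $g=x_k'$ on $F_k$, and let both acts equal one fixed outcome elsewhere. ∎

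*Proof of Proposition 1.* For a type-weighted SWF, $V(S)$ is a positive multiple of $\sum_{i,j\in S}\nu(t_i)\omega(t_j)\,\pi_i\otimes u_j$. Its pattern on $f,g$ is therefore quadratic, with $m_{ij}=\nu(t_i)\omega(t_j)L_{f,g}(\pi_i\otimes u_j)$.

For an independent group, the tensors $\pi_i\otimes u_j$ are linearly independent. By Lemma 1, every matrix then arises up to a positive factor. ∎

## B. Implications of Symmetry

*Proof of Proposition 2(a).* Divide $\Omega$ into half-open intervals $\Omega_1,\dots,\Omega_n$ of equal length, and choose distinct outcomes $x_0,\dots,x_n$. Let $\pi_i$ be uniform on $\Omega_i$ and let $u_i$ be the indicator of $x_i$. This group is independent. By the preceding proof, it suffices to show that $\Phi$ agrees with BARU on each subgroup $S$.

By outcome Pareto, $\Phi(S)$ is a type $(\pi,u)$ with $u(x_i)>u(x_0)$ for $i\in S$. By neutrality and anonymity, a relabeling that permutes the types in $S$ fixes $(\pi,u)$.

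Transposing outcomes outside $\{x_i:i\in S\}$ shows that $u$ is constant outside this set. For $i,j\in S$, exchange $x_i$ with $x_j$ and, by translation, $\Omega_i$ with $\Omega_j$. This gives $u(x_i)=u(x_j)$ and $\pi(\Omega_i)=\pi(\Omega_j)$. In particular, $u=\sum_{i\in S}u_i$.

Rotating a single interval shows that $\pi$ is a multiple of Lebesgue measure on each $\Omega_i$. If $i\notin S$, then $\pi$ is invariant under every bimeasurable bijection of $\Omega_i$. Some of these do not preserve Lebesgue measure, so $\pi(\Omega_i)=0$. Thus $\pi$ is the average of the $\pi_i$ with $i\in S$. ∎

*Proof of Proposition 2(b).* Divide $\Omega$ into equal intervals $\Omega_0,\dots,\Omega_n$, and choose distinct outcomes $x^+,x^-,x_1,\dots,x_n$. For $(a,b)\in\mathbb R^n\times\mathbb R^n$ near $0$, define a type $t(a,b)$ as follows. Its belief has density $1+a_k$ on $\Omega_k$ for $k\ge1$, and $1-\sum_ka_k$ on $\Omega_0$. Its utility is $1$ at $x^+$, $0$ at $x^-$, $\frac12+b_k$ at $x_k$, and $\frac12$ elsewhere. The linear functionals
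$$
\alpha_k(\mu)=(n+1)\mu(\Omega_k)-\mu(\Omega),\qquad
\beta_k(y)=y(x_k)-\tfrac12\bigl(y(x^+)+y(x^-)\bigr)
$$
on $X$ and $Y$ recover $a_k$ and $b_k$ from $t(a,b)$.

For a group of $h$ such agents, consider the map from their parameters to the values of $(\alpha,\beta)$ at the group's type. By smoothness, it is differentiable at $0$. By anonymity, its derivatives at $0$ with respect to the $h$ agents' parameters are equal. By unanimity, it vanishes at $0$ and these derivatives sum to the identity. To first order, the map is therefore the average of the parameters.

Give agent $i$ the type $t(\varepsilon e_i,\varepsilon e_i)$, where $e_i$ is the $i$th unit vector. For $\ell=\sum_{i,j}m_{ij}\,\alpha_i\otimes\beta_j$, we obtain
$$
\ell(V(S))=\frac{\varepsilon^2}{|S|^2}\bigl(M(S)+o(1)\bigr)\qquad(\varepsilon\to0).
$$
If no $M(S)$ vanishes, these numbers have the required signs for all small $\varepsilon>0$. Lemma 1 supplies the acts. ∎

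## C. Implications of No Parity Paradox

**Lemma 2.** *If $\Phi$ satisfies no parity paradox, then for any disjoint groups $A,B,C$ there are strictly positive numbers $c_T$ such that*
$$
c_AV(A)+c_BV(B)+c_CV(C)+c_{ABC}V(ABC)
=c_{AB}V(AB)+c_{AC}V(AC)+c_{BC}V(BC). \tag{2}
$$

*Proof.* Stiemke's alternative says that, for finitely many vectors, either some combination with strictly positive coefficients vanishes, or some linear functional is nonnegative on all of them and positive on one. Apply it to $V(A)$, $V(B)$, $V(C)$, $V(ABC)$, $-V(AB)$, $-V(AC)$, and $-V(BC)$. In the second case, Lemma 1 gives a parity paradox. ∎

### C.1. Independent Groups

Say that an independent group $S$ has **full weights** if
$$
V(S)=\Bigl(\sum_{i\in S}v_i^S\pi_i\Bigr)\otimes\Bigl(\sum_{i\in S}w_i^Su_i\Bigr)
$$
with all $v_i^S$ and $w_i^S$ nonzero. For now, the weights may be negative.

**Lemma 3.** *Let $N$ be independent with $|N|\ge4$, and let all its subgroups have full weights. Suppose that, for any three disjoint subgroups, the seven tensors in (2) are linearly dependent. Then, for every subgroup $S$, the vectors $v^S$ and $w^S$ are proportional to the restrictions to $S$ of $v^N$ and $w^N$, respectively.*

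*Proof.* Regard tensors as matrices in the basis $(\pi_i\otimes u_j)$. The nonzero entries of $V(S)$ are exactly those in $S\times S$.

Take disjoint subgroups $S,\{j\},\{k\}$ and a nontrivial dependence $\sum_Td_TV(T)=0$ among their seven unions. If $d_{Sjk}=0$, the blocks $S\times\{j\}$, $S\times\{k\}$, and $\{j\}\times\{k\}$ give $d_{Sj}=d_{Sk}=d_{jk}=0$. The other three coefficients then vanish as well. Hence $d_{Sjk}\ne0$.

Only $V(Sjk)$ and $V(Sj)$ contribute to the block $S\times\{j\}$, so $v^{Sjk}$ and $v^{Sj}$ are proportional on $S$. The block $\{j\}\times S$ gives the same conclusion for $w$.

Now let $|T|\ge3$ and $k\in N\setminus T$. Given two members of $T$, choose a third member $j$ and put $S=T\setminus\{j\}$. The previous paragraph shows that adding $k$ preserves the ratios of the first two members' weights. Adding agents one at a time proves the lemma for $T$.

Finally, let $|S|=2$ and choose distinct $j,k\in N\setminus S$. Let $U(T)$ be the matrix $V(N)$ with the entries outside $T\times T$ set to zero. By what we have proved, the dependence can be written as
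$$
U(Sjk)+aU(Sj)+bU(Sk)+cV(S)+Z=0,
$$
where $Z$ is supported on $\{j,k\}^2$. The blocks $S\times\{j\}$ and $S\times\{k\}$ give $a=b=-1$. The block $S\times S$ then gives $cV(S)=U(S)$. The case $|S|=1$ is trivial. ∎

*Proof of Proposition 3.* If (i) holds, all patterns on $N$ are quadratic, so (1) excludes (ii). If (i) fails, Lemma 3 gives three disjoint subgroups whose seven tensors are linearly independent. Lemma 1 then yields (ii). ∎

For the rest of Appendix C, assume that $|O|\ge5$ and that $\Phi$ satisfies anonymity, unanimity, and no parity paradox. A real vector space is not a finite union of proper subspaces, and $\dim Y\ge4$. We therefore have the following fact.

**(G)** Given a finite-dimensional subspace of $X$ and finitely many subspaces of $Y$ of dimension at most three, there is a type whose belief and utility function lie outside them.

**Lemma 4.** *Every independent group has full weights.*

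*Proof.* For one agent, this is unanimity.

*Step 1: pairs.* Let $s,t$ be independent types. Put $E_s=\pi_s\otimes u_s$ and $E_t=\pi_t\otimes u_t$. Let $V_{k,l}$ be the tensor of a group with $k$ members of type $s$ and $l$ members of type $t$.

Apply (2) to two groups of $k$ copies of $s$ and one group of $l$ copies of $t$. Then do the same with the roles of the types exchanged. Anonymity and unanimity give
$$
V_{2k,l}=aV_{k,l}-bE_t+cE_s,\qquad
V_{k,2l}=a'V_{k,l}-b'E_s+c'E_t. \tag{3}
$$
The coefficients depend on $(k,l)$, and $a,b,a',b'>0$.

Suppose $V_{1,1}=\mu\otimes y\ne0$ with $\mu\notin\langle\pi_s,\pi_t\rangle$. Since $V_{2,1}$ has rank at most one, the first equation makes $y$ proportional to $u_t$. The second likewise makes it proportional to $u_s$, which is impossible. Exchanging the factors excludes $y\notin\langle u_s,u_t\rangle$. By (3), all $V_{k,l}$ with $k,l$ powers of two thus lie in $\langle\pi_s,\pi_t\rangle\otimes\langle u_s,u_t\rangle$.

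View these tensors as singular $2\times2$ matrices. Let $\alpha_{k,l}$ and $\delta_{k,l}$ be the coefficients of $E_s$ and $E_t$. By (3),
$$
\delta_{k,l}\le0\ \Rightarrow\ \delta_{2k,l}<0,
\qquad
\alpha_{k,l}\le0\ \Rightarrow\ \alpha_{k,2l}<0 .
$$
Suppose an off-diagonal entry of $V_{1,1}$ vanishes. It then vanishes in all these matrices, so $\alpha_{k,l}\delta_{k,l}=0$ throughout. By symmetry, assume $\delta_{1,1}=0$.

Then $\delta_{2,1},\delta_{4,1}<0$, and hence $\alpha_{2,1}=\alpha_{4,1}=0$. It follows that $\alpha_{2,2},\alpha_{4,2}<0$. But now $\delta_{2,2}=0$, so $\delta_{4,2}<0$. This contradicts $\alpha_{4,2}\delta_{4,2}=0$. Both off-diagonal entries of $V_{1,1}$ are therefore nonzero, and the pair has full weights.

*Step 2: larger groups.* Use induction on $|S|\ge3$. For distinct $i,j\in S$, apply (2) to $\{i\}$, $\{j\}$, and the rest of $S$. It shows that $V(S)$ lies in the span of the $\pi_k\otimes u_l$ with $k,l\in S$. It also shows that the $(i,j)$ entry of $V(S)$ is a positive multiple of that of $V(ij)$. So $V(S)$ is a rank-one matrix with no zero off-diagonal entry, and $S$ has full weights. ∎

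**Lemma 5.** *There are $\nu,\omega:\mathcal R\to\mathbb R\setminus\{0\}$ with the following property. Put*
$$
p(S)=\sum_{i\in S}\nu(t_i)\pi_i,\qquad
q(S)=\sum_{i\in S}\omega(t_i)u_i,\qquad
W(S)=p(S)\otimes q(S).
$$
*Then $V(S)$ is a nonzero multiple of $W(S)$ for every independent group of at most three agents.*

*Proof.* For independent types $s,t$, let $r(s,t)$ be the ratio of their belief weights in the pair they form. Thus $r(s,t)r(t,s)=1$. By (G), every independent triple $s,t,z$ extends to an independent group of four. Lemmas 2–4 show that the weight ratios in the triple equal those in its pairs. In particular,
$$
r(s,t)\,r(t,z)=r(s,z). \tag{4}
$$

Fix a type $t_0$. Define $\nu(t)=r(t,z)r(z,t_0)$, where $z$ forms an independent pair with each of $t$ and $t_0$. Given two such choices $z,z'$, use (G) to find $z''$ that completes each of the four pairs to an independent triple. By (4), both $z$ and $z'$ give the same value as $z''$. So $\nu$ is well defined.

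For independent $s,t$, choose $z$ with $(s,t,z)$ and $(z,t_0)$ independent. Then $\nu(s)/\nu(t)=r(s,z)/r(t,z)=r(s,t)$. Construct $\omega$ from the utility weights in the same way. ∎

### C.2. Arbitrary Groups

Fix $\nu$ and $\omega$ as in Lemma 5. Call a group $S$ **good** if $V(S)=cW(S)$ for some $c\ne0$.

List the members of a group in some order. A member is **fresh** if its belief lies outside the span of its predecessors' beliefs, and its utility function lies outside $\langle q(A),q(B),q(C)\rangle$ for all sets $A,B,C$ of predecessors. Here $q(\emptyset)=0$.

The first member is always fresh, and a fresh member remains fresh in every subgroup with the induced order. By (G), we can always append a fresh member, while also avoiding any further subspaces of the kind allowed there. We will use the following fact.

**(F)** If at most three disjoint subgroups each end with a member who is fresh in the whole group, then their vectors $p$ are linearly independent, and so are their vectors $q$.

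To see this, order the subgroups by their last members. The last member of each subgroup has nonzero weights, and its freshness puts that subgroup's vectors outside the spans of the earlier ones.

**Lemma 6.** *Let $S=PQ$ be an ordered group in which $P$ and $Q$ each end with a fresh member. Suppose that $P$ and $Q$ are good, and that $Pk$ and $Qk$ are good for every fresh agent $k$ appended to $S$. Then*
$$
0\ne V(S)\in\langle p(P),p(Q)\rangle\otimes\langle q(P),q(Q)\rangle .
$$

*Proof.* Write $V(S)=\mu\otimes y$, taking $\mu=0$ and $y=0$ if $V(S)=0$. Append a fresh agent $k$ with
$$
\pi_k\notin\langle p(P),p(Q),\mu\rangle,\qquad
u_k\notin\langle q(P),q(Q),y\rangle. \tag{5}
$$
By (2), the tensor $Z=c_{Sk}V(Sk)-c_SV(S)$ equals $aW(Pk)+bW(Qk)$ plus a combination of $W(P)$, $W(Q)$, and $W(k)$, where $a,b\ne0$. By (F), we can use $(p(P),p(Q),p(k))$ and $(q(P),q(Q),q(k))$ as bases. The matrix of $Z$ is
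$$
\begin{pmatrix}*&0&a\\0&*&b\\a&b&*\end{pmatrix}.
$$
The minor in rows $1,3$ and columns $2,3$ is $-ab\ne0$. As $Z$ is a sum of two products, its rank is exactly two. Hence $V(S)\ne0$, $\mu\in\langle p(P),p(Q),\pi_k\rangle$, and $y\in\langle q(P),q(Q),u_k\rangle$. By (5), the coefficients of $\pi_k$ and $u_k$ are zero. ∎

**Lemma 7.** *Every group is good.*

*Proof.* We prove by induction on $m$ that $S=D\cup G$ is good whenever $|D|\le m$, the members of $D$ are listed first, and all members of $G$ are fresh. Taking $G$ empty then proves the lemma.

*Step 1: $m=1$.* All members are fresh, and we use induction on $|S|$. If $|S|\le3$, then $S$ is independent by (F), and Lemma 5 applies.

Let $|S|\ge4$ and label three members $1,2,3$. Take $P=\{i,j\}\subset\{1,2,3\}$ and $Q=S\setminus P$. The four groups that Lemma 6 requires to be good have only fresh members and are smaller than $S$. Hence $V(S)=\mu\otimes y\ne0$, with $\mu\in\langle p(S),p(ij)\rangle$ for all three pairs.

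If $\mu$ were not a multiple of $p(S)$, then $p(12)$, $p(13)$, and $p(23)$ would all lie in $\langle p(S),\mu\rangle$. This is impossible, since they are linearly independent. Likewise, $y$ is a multiple of $q(S)$. Thus $S$ is good.

Now let $|D|=m\ge2$ and assume the claim for $m-1$.

*Step 2: $|G|\ge3$.* Choose $d\in D$ and distinct $i,j\in G$. Put $A=\{d,i\}$, $B=\{j\}$, and $C=S\setminus AB$. In each of the splits $(A,BC)$ and $(AB,C)$, both parts meet $G$ and contain at most $m-1$ members of $D$. By the induction hypothesis, Lemma 6 applies to both splits. So $V(S)=\mu\otimes y\ne0$, and by (F),
$$
\mu\in\langle p(A),p(B)+p(C)\rangle\cap\langle p(A)+p(B),p(C)\rangle=\langle p(S)\rangle .
$$
Likewise $y\in\langle q(S)\rangle$, so $S$ is good.

*Step 3: arbitrary $G$.* Write $V(S)=\mu\otimes y$ as in Lemma 6. Append six fresh agents, and call the first three $Q$ and the last three $R$. Choose them so that

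- $p(Q),p(R)$ are linearly independent modulo $\langle\mu,p(S)\rangle$, and
- $q(Q),q(R)$ are linearly independent modulo $\langle y\rangle$, and also modulo $\langle q(S)\rangle$.

For the second condition, the last members of $Q$ and $R$ need only avoid subspaces of dimension at most three. So (G) permits this choice.

The groups $Q,R,QR$ are good by Step 1, and $SQ,SR,SQR$ are good by Step 2. Thus (2) gives
$$
V(S)=aW(SQ)+bW(SR)-cW(SQR)+Z,
$$
where $c\ne0$ and $Z\in\langle p(Q),p(R)\rangle\otimes\langle q(Q),q(R)\rangle$. Decompose the first factor along $\langle\mu,p(S)\rangle\oplus\langle p(Q)\rangle\oplus\langle p(R)\rangle$. The first component gives
$$
V(S)=p(S)\otimes\bigl[(a+b-c)q(S)+(a-c)q(Q)+(b-c)q(R)\bigr]. \tag{6}
$$
The other two show that $(a-c)q(S)$ and $(b-c)q(S)$ lie in $\langle q(Q),q(R)\rangle$.

If $q(S)\ne0$, it follows that $a=b=c$, and (6) becomes $V(S)=cW(S)$. If $q(S)=0$, then (6) puts $y$ in $\langle q(Q),q(R)\rangle$. By the choice of $Q$ and $R$, this forces $y=0$, so $V(S)=0=W(S)$. In both cases $S$ is good. ∎

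### C.3. Signs of the Weights

**Lemma 8.** *$\Phi$ is type-weighted.*

*Proof.* Whenever $W(S)\ne0$, write $V(S)=\lambda(S)W(S)$. Append two fresh agents $j,k$ to such a group. Then $p(S),p(j),p(k)$ are linearly independent, and so are $q(S),q(j),q(k)$.

Express (2) for $S,\{j\},\{k\}$ in these bases. The off-diagonal entries show that $c_T\lambda(T)$ has the same value for $T=Sj,Sk,jk,Sjk$. The diagonal entries give that value for $T=S,j,k$ as well. Hence $\lambda(S)$ and $\lambda(j)$ have the same sign.

Given any two groups, we can choose an agent who is fresh for both. So $\lambda$ has constant sign. Replacing $\omega$ by $-\omega$ if necessary, we may assume that $V(S)$ is a positive multiple of $W(S)$ for every $S$. Singletons then give $\nu(t)\omega(t)>0$ for every $t$.

Suppose that $\nu(s)>0>\nu(t)$ for independent types $s,t$. Considering $k$ copies of $s$ and $l$ copies of $t$ shows that
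$$
\pi_s-\frac{l\,|\nu(t)|}{k\,\nu(s)}\,\pi_t
$$
is a multiple of a probability measure for all $k,l\ge1$. Choose an event $E$ with $\pi_s(E)>\pi_t(E)$. When the fraction is close to one, the displayed measure is positive on $E$ and negative on its complement. This is a contradiction.

Any two types have a common independent partner, so $\nu$ has constant sign. Changing the signs of both $\nu$ and $\omega$, if necessary, makes both positive. ∎

*Proof of Theorem 1.* Proposition 1 shows that (iii) implies (ii), and (1) shows that (ii) implies (i). Lemma 8 shows that (i) implies (iii). Independent pairs determine the ratios of the weights, and any two types have a common independent partner. This gives uniqueness. ∎

## D. Implications of Independence of Redundant Acts

We use two known facts. First, for any two beliefs there is a sub-sigma-algebra on which they agree and are non-atomic (Brandl, 2021, Appendix C). Second, consider subjective expected utility preferences on $\mathcal A(\mathcal E',O')$ whose belief is non-atomic on $\mathcal E'$ and whose utility is nonconstant on $O'$. Such preferences determine the belief on $\mathcal E'$, and the utility on $O'$ up to a positive affine transformation.

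*Proof of Theorem 2.* By Theorem 1, $\Phi$ is type-weighted. We show that $\nu$ and $\omega$ are constant on the types that have a best and a worst outcome.

*Step 1: changing the utility function.* Let $t=(\pi,u)$ and $t'=(\pi,u')$. Suppose $u$ and $u'$ agree on a three-element set $O'=\{x^+,x^-,x\}$, with $u(x^+)=1$ and $u(x^-)=0$. Let the type $s$ have a belief different from $\pi$, and let its utility function be the indicator of $x$.

The set $\mathcal A(\mathcal E,O')$ is co-redundant for the pair $(t,s)$. Indeed, given an act, leave it unchanged where it yields $x$. On the remaining states, use $x^+$ and $x^-$ in proportions that preserve the expected utility of $t$. Both agents are indifferent to this replacement. The same argument applies to $(t',s)$.

The two pairs therefore rank $\mathcal A(\mathcal E,O')$ in the same way. Equality of their beliefs gives $\nu(t)=\nu(t')$. If the first pair's utility is scaled to be $1$ at $x^+$ and $0$ at $x^-$, its value at $x$ is $u(x)+\omega(s)/\omega(t)$. Comparison with the second pair gives $\omega(t)=\omega(t')$.

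Applying this twice, with different choices of $x$, shows that the weights agree whenever $u$ and $u'$ share a best and a worst outcome. A utility function with two best outcomes lets us replace $x^+$ by any outcome other than $x^-$, and similarly for $x^-$. These replacements connect all ordered pairs of distinct outcomes. Among the types considered, the weights thus depend only on the belief.

*Step 2: changing the belief.* Choose four distinct outcomes $x_{ab}$ with $a,b\in\{0,1\}$. Define $u(x_{ab})=a$ and $\hat u(x_{ab})=b$, with both functions zero elsewhere. Let $t=(\pi,u)$ and $t'=(\pi',u)$.

Choose $\mathcal E'$ on which $\pi$ and $\pi'$ agree and are non-atomic. Choose $E\in\mathcal E'$ with $\pi(E)=\frac12$, and let $s=(\pi(\cdot\mid E),\hat u)$. The belief of $s$ is also non-atomic on $\mathcal E'$.

For $F,H\in\mathcal E'$, consider the act that yields $x_{ab}$, where $a$ indicates $F$ and $b$ indicates $H$. Its expected utility is $\pi(F)$ for both $t$ and $t'$, and $\pi(H\mid E)$ for $s$. These values range over $[0,1]^2$. So $\mathcal A(\mathcal E',O)$ is co-redundant for both $(t,s)$ and $(t',s)$. The types $t$ and $t'$ agree on this set, and hence so do the two pairs.

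The first pair assigns probability $(\frac12\nu(t)+\nu(s))/(\nu(t)+\nu(s))$ to $E$. Comparison with the second pair gives $\nu(t)=\nu(t')$. Comparing utilities at $x_{00}$, $x_{10}$, and $x_{01}$ gives $\omega(t)=\omega(t')$. Together with Step 1, this proves the theorem. ∎
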